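\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem*{Asymptotics}{Asymptotics}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\df}{\widehat{\mathrm{df}}}

\title{Exact asymptotics of the penalized least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression on a $d$-dimensional cube, penalized by a power of the $L_p$-norm of the $m$-th derivative. Total variation penalties of every order on an interval are included. For every true function of finite complexity, we find the limits of the normalized error, of the complexity of the estimator, and of the empirical distribution of the errors. The limits depend on the true function, the design, the tuning constant and $p$. They nevertheless obey a relation that depends on none of these: the sum of squared errors is asymptotically $1-d/(2m)$ times the noise variance times the degrees of freedom of the fit. The realized error can therefore be computed from the data, up to a factor tending to one. For an arbitrary seminorm with entropy exponent $\alpha<2$, the relation holds with factor $1-\alpha/2$ on average over the noise level.
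\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=f^0(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
at fixed design points $x_i\in\mathcal X$, with independent standard Gaussian errors $\epsilon_i$. All that is known about $f^0$ is that it lies in a linear space $\mathcal F$ carrying a seminorm $\I$. Write $\langle u,v\rangle_n:=u^Tv/n$ and $\|u\|_n^2:=\langle u,u\rangle_n$, identifying a function with its values at the design points. For $\lambda>0$ and $q\ge1$, let
\begin{equation}\label{eq:est}
\hat f\in\argmin_{f\in\mathcal F}\big\{\|Y-f\|_n^2+\lambda^2\I^q(f)\big\}.
\end{equation}
We assume that the minimum is attained, as it is in all our examples. The fitted values and $\I(\hat f)$ are then unique.

For $q=2$ and $\sigma=1$, Muro and van de Geer (2015) study the trade-off
\[
\tau^2(\hat f):=\|\hat f-f^0\|_n^2+\lambda^2\I^2(\hat f).
\]
Building on Chatterjee (2014), they define a nonrandom $R_0\ge\min_f\tau(f)$ and prove that $\tau(\hat f)/R_0\to1$ in probability whenever $\sqrt nR_0\to\infty$. If the entropy exponent of the seminorm is $\alpha$ and $\lambda$ is a suitable multiple of $n^{-1/(2+\alpha)}$, they show that $R_0$ has this same order. Their results do not give the value of $R_0$ or its division between the two terms. As they point out, neither term is bounded from below on its own.

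Later work has clarified the orders of magnitude. Concentration of the error itself is proved by van de Geer and Wainwright (2017), and lower bounds are given by Bellec (2018). The rates of Mammen and van de Geer (1997) for total variation penalties have been refined by Guntuboyina et al.\ (2020). Bounds that are sharp up to constants or logarithms are obtained for several estimators by Lecu\'e and Shang (2026), Shang (2026) and Zhang (2026).

Exact constants are known in far fewer cases, each with special structure. Smoothing splines are linear and can be diagonalized (Wahba, 1983). Isotonic regression is the slope of a convex minorant (Meyer and Woodroofe, 2000; Durot, 2007; Groeneboom, 2011). The first order total variation estimator is the slope of a taut string. This gives its limit distribution at points of strict monotonicity (Mammen and van de Geer, 1997) and its behavior on pure noise (Lifshits and Setterqvist, 2015; Lifshits and Podchishchailov, 2025). For the Lasso, the empirical distribution of the errors is known when the design is Gaussian (Miolane and Montanari, 2021). We are not aware of an exact constant for a nonquadratic derivative penalty at a general true function.

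In this paper we determine these constants for $\I(f)=\|D^mf\|_p$ and every $f^0\in\mathcal F$ (Theorem \ref{T2}). This gives the asymptotic value of $R_0$ and of both terms of the trade-off. We then show that
\begin{equation}\label{eq:law}
\|\hat f-f^0\|_n^2=\Big(1-\frac\alpha2+o_P(1)\Big)\frac{\sigma^2\,\df}{n},
\qquad \df:=\sum_{i=1}^n\frac{\partial\hat f(x_i)}{\partial Y_i},
\end{equation}
with $\alpha=d/m$ (Theorem \ref{T3}). Two instances of this factor have appeared before, through explicit computation. For the univariate spline smoother matrix $H$, the ratio $\operatorname{tr}H^2/\operatorname{tr}H$ tends to $1-1/(2m)$ (Wahba, 1983). The constants for the error and the number of steps of isotonic regression, in the works above, are in ratio $1/2$. We derive \eqref{eq:law} from a scaling argument. An averaged form of it holds for every seminorm that satisfies the entropy bound (Theorem \ref{T1}).

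Our proofs borrow three ideas from the calculus of variations. The subadditive and cut-off arguments come from stochastic homogenization (Dal Maso and Modica, 1986). The comparison of minimizers across scales by strong convexity is as in Armstrong and Smart (2016). The scaling argument is in the spirit of Derrick (1964).

We close with some notation. The $t$-covering number of a set $\mathcal G$ is $N(t,\mathcal G,\|\cdot\|)$, and $d_W$ is the quadratic Wasserstein distance. The constants $c,C$ may change from line to line. Throughout,
\[
r:=(\sigma^2/n)^{1/(2+\alpha)},\qquad \lambda=\lambda_0r,
\]
where $\lambda_0>0$ is an arbitrary constant. For $g\in\mathcal F$, let $\Pi_n(g)$ be the empirical distribution of the $n$ pairs $(x_i,g(x_i)/r)$.

\subsection{Organization of the paper}

Section \ref{S:main} contains the three theorems. The first needs only an entropy bound, and the conditions for the other two are introduced after it. Examples follow in Section \ref{S:ex} and concluding remarks in Section \ref{S:conc}. The proofs are in Section \ref{S:proofs}, and the known results that they use are stated in the appendix.

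\section{Behavior of $\|\hat f-f^0\|_n$ and $\I(\hat f)$}

\subsection{Main results}\label{S:main}

\begin{Condition}\label{C1}
For some $\alpha\in(0,2)$ and $C_0<\infty$,
\[
\log N\big(t,\{f\in\mathcal F:\|f\|_n\le1,\ \I(f)\le1\},\|\cdot\|_n\big)\le C_0t^{-\alpha},\qquad t>0 .
\]
\end{Condition}

In the first theorem $n$ is fixed and $\sigma$ varies. The quantities $r$, $\lambda$, $\hat f$ and $\df$ vary with it.

\begin{Theorem}\label{T1}
Assume Condition \ref{C1}. For all $0<\sigma_1<\sigma_2\le\sqrt n$,
\[
\left|\int_{\sigma_1}^{\sigma_2}\frac1{r^2}\left\{\E\|\hat f-f^0\|_n^2-\Big(1-\frac\alpha2\Big)\frac{\sigma^2\,\E\,\df}{n}\right\}\frac{d\sigma}{\sigma}\right|\le C,
\]
where $C$ depends only on $\alpha$, $C_0$, $q$, $\lambda_0$ and $\I(f^0)$.
\end{Theorem}

\begin{Asymptotics}
Suppose that the risk is at least $cr^2$ on a range with $\sigma_2/\sigma_1\to\infty$. Then the integrals of the two terms diverge, and their ratio tends to one.
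\end{Asymptotics}

\begin{Remark}
For a general seminorm the average cannot be removed. Take $f^0=0$, $q=2$, and a quadratic form $\I^2$ with eigenvalues $b^{2j/\alpha}$ of multiplicity $b^j$ relative to $\|\cdot\|_n^2$. At $\lambda^2=b^{-2j/\alpha-\eta}$, with $0<\eta<2/\alpha-1$, the ratio of the risk to $\sigma^2\df/n$ is close to one when the integer $b$ is large.
\end{Remark}

We now turn to derivative penalties. Fix any norm $|\cdot|$ on the symmetric $m$-tensors over $\mathbb R^d$. For a tensor field $T$, let $\|T\|_{p,B}$ be the $L_p$-norm of $|T|$ over the interior of $B$. When $p=1$ we allow $T$ to be a measure, and $\|T\|_{1,B}$ is then its total variation.

\begin{Condition}\label{C2}
We have $\mathcal X=[0,1)^d$, $\I(f)=\|D^mf\|_{p,\mathcal X}$ and $\mathcal F=\{f:\I(f)<\infty\}$, where $1\le p<\infty$ and $\alpha:=d/m<2$. Moreover, either $mp>d$ or $m=p=d=1$.
\end{Condition}

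The last requirement gives a meaning to point values. We use the continuous version of $f$ in the first case and the right-continuous version in the second. Condition \ref{C2} implies Condition \ref{C1} for every design (see Section \ref{S:p2}).

\begin{Condition}\label{C3}
There is a continuous positive density $\rho$ on $[0,1]^d$ such that, with $h:=n^{-1/(2m+d)}$,
\[
\sup_B\Big|\frac1n\#\{i:x_i\in B\}-\int_B\rho\,\Big|=o(h^d),
\]
where $B$ ranges over the half-open coordinate cubes in $\mathcal X$ of side at most $h$.
\end{Condition}

This holds for regular grids. Since $h^d\gg\sqrt{(\log n)/n}$, it also holds for almost every i.i.d.\ sample from $\rho$.

The limits are described by a variational problem that does not involve $n$. Let $W$ be Gaussian white noise on $\mathbb R^d$, realized as a random distribution. Let $a=(A,\kappa,\varrho)$ consist of a tensor $A$ and two positive numbers. For a cube $Q$, let $C_c^\infty(Q)$ be the smooth functions with compact support in its interior, and put
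\begin{equation}\label{eq:cell}
\mathcal E^a_Q(v):=\int_Q\big(\varrho v^2+\kappa|A+D^mv|^p\big)\,dz-2\sqrt\varrho\,W(v),
\qquad F^a_Q:=\inf_{v\in C_c^\infty(Q)}\mathcal E^a_Q(v).
\end{equation}
By Lemma \ref{L:cell} below, minimizing sequences converge in $L_2(Q)$ to a unique limit $u^a_Q$. For $Q=[0,\ell)^d$, let $\psi_\ell(a):=\ell^{-d}\,\E F^a_Q$, and let $\mu_{\ell,a}$ be the law of $u^a_Q$ at an independent uniform point of $Q$. The same lemma shows that, as $\ell\to\infty$ through the powers of two,
\[
\psi_\ell(a)\downarrow\psi(a)\in\mathbb R,\qquad d_W(\mu_{\ell,a},\mu_a)\to0
\]
for some law $\mu_a$.

Let $A^0$ be the density of the absolutely continuous part of $D^mf^0$. Let $s^0$ be the total variation of the singular part, so that $s^0=0$ when $p>1$. With $a(x):=(A^0(x),\kappa,\rho(x))$, define
\[
\Psi(\kappa):=\int_{\mathcal X}\psi(a(x))\,dx+\kappa s^0,
\qquad \Pi^\kappa(dx,dt):=\rho(x)\,dx\,\mu_{a(x)}(dt).
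\]

\begin{Theorem}\label{T2}
Assume Conditions \ref{C2} and \ref{C3}, and fix $\sigma,\lambda_0>0$ and $f^0\in\mathcal F$. Suppose that $q=p$, or that $q>1$ and $\I(f^0)>0$. Then $\Psi$ is concave and continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:fix}
\kappa=\frac qp\,\lambda_0^2\,\Psi'(\kappa)^{q/p-1}
\end{equation}
has a unique solution, which is $\kappa=\lambda_0^2$ when $q=p$. For this $\kappa$, in probability as $n\to\infty$,
\begin{gather*}
\frac{\|\hat f-f^0\|_n^2}{r^2}\to V(\kappa):=\frac{2-\alpha}{2+\alpha}\big(\kappa\Psi'(\kappa)-\Psi(\kappa)\big),
\qquad \I^p(\hat f)\to\Psi'(\kappa),\\
d_W\big(\Pi_n(\hat f-f^0),\Pi^\kappa\big)\to0 .
\end{gather*}
The first limit also holds in expectation. The function $V$ is nonincreasing, $\Psi'\ge\I^p(f^0)$, and
\begin{equation}\label{eq:pos}
V(\kappa)\ge\frac{2-\alpha}{2+\alpha}\int_{\mathcal X}\big(\kappa|A^0(x)|^p-\psi(a(x))\big)\,dx>0 .
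\end{equation}
\end{Theorem}

\begin{Remark}
For $q=2$, $\sigma=1$ and $\I(f^0)>0$, we obtain
\[
n^{2/(2+\alpha)}R_0^2\to V(\kappa)+\lambda_0^2\,\Psi'(\kappa)^{2/p},
\]
and both terms are positive. Here the concentration result of Muro and van de Geer applies because $\min_f\tau(f)\ge cr$, by Lemma \ref{L:disc}(i). Note also that both $V$ and $\Psi'$ are nonincreasing in $\kappa$. At a fixed true function, and within this scale of $\lambda$, a stronger penalty increases neither the limiting complexity nor the limiting error.
\end{Remark}

The constant $V(\kappa)$ involves $D^mf^0$, which is unknown. The next result shows that it need not be estimated.

\begin{Theorem}\label{T3}
Under the assumptions of Theorem \ref{T2},
\[
\frac{n\|\hat f-f^0\|_n^2}{\sigma^2\,\df}\to1-\frac d{2m}\qquad\text{in probability.}
\]
\end{Theorem}

\begin{Remark}
Consider the ball around $\hat f$ of squared radius $(1+\delta)(1-\alpha/2)\sigma^2\df/n$. Its probability of covering $f^0$ tends to one if $\delta>0$ and to zero if $\delta<0$. One may replace $\sigma^2$ by its consistent estimator $\|Y-\hat f\|_n^2$. Stein's unbiased risk estimate cannot serve this purpose, since its fluctuations are of order $n^{-1/2}\gg r^2$.
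\end{Remark}

\begin{Remark}\label{R:unif}
Theorems \ref{T2} and \ref{T3} remain valid for true functions $f^0_n$ with $\I(f^0_n-f^0)\to0$. Hence Theorem \ref{T3} holds uniformly over $\I$-compact sets of functions satisfying its assumptions. It cannot hold uniformly over a ball of $\I$. For $p=q=2$, a true function oscillating at wavelength $h$ adds a squared bias of order $r^2$ and leaves $\df$ unchanged.
\end{Remark}

\subsection{Examples}\label{S:ex}

We assume Condition \ref{C3} and distinct design points. When $d=1$, $|\cdot|$ is the absolute value.

\begin{Example}
For the cubic smoothing spline ($d=1$, $m=p=q=2$), Theorem \ref{T3} returns the classical factor $3/4$. It shows that the factor does not change when $\int|f''|^2$ is replaced by $\int|f''|^p$, for any $p\ge1$, although the estimator is then nonlinear. For $d\in\{2,3\}$ and the $L_p$-norm of the Hessian with $p>d/2$, the factor is $1-d/4$, whichever matrix norm is used.
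\end{Example}

\begin{Example}
Let $m=p=d=1$, so that $\I$ is the total variation, and let $q\in\{1,2\}$. Let $\hat K$ be the number of constant pieces of the fitted vector. For almost every $Y$, the positions and signs of the jumps are locally constant in $Y$. The Jacobian of the fit is then the projection onto a space of dimension $\hat K$, with one eigenvalue reduced if $q=2$. Thus $|\df-\hat K|\le1$. For every nonconstant $f^0$ of bounded variation, we obtain
\[
\|\hat f-f^0\|_n^2=(1+o_P(1))\,\frac{\sigma^2\hat K}{2n}.
\]

If $f^0$ is a step function, all constants are explicit. Since $A^0=0$, the law $\Pi^\kappa$ is the same as for $f^0=0$, $q=1$, $\sigma=1$ and $\lambda_0^2=\kappa$. This is the taut string problem solved by Lifshits and Podchishchailov (2025), and we recall the computation. By dynamic programming (Johnson, 2013), $\hat f(x_i)>t$ if and only if $Y_i-t+G_{i-1}+G'_{i+1}>0$. Here $G$ and $G'$ are the random walks with increments $Y_j-t$, run from the left and from the right and clipped at $\pm\kappa n^{1/3}/2$ after each step. All starting points of such a walk merge in time $O_P(n^{2/3})$. Take $t=n^{-1/3}y$. By Donsker's theorem and the continuity of two-sided reflection, the walks divided by $n^{1/3}$ converge in law to independent variables with density proportional to $e^{-2yx}$ on $[-\kappa/2,\kappa/2]$. Their sum is positive with probability
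\[
\frac{2\kappa y-1+e^{-2\kappa y}}{4\sinh^2(\kappa y)} .
\]
The law with this tail function has second moment $V(\kappa)=\pi^2/(6\kappa^2)$.

We now solve $\kappa\Psi'-\Psi=3V$, using $\Psi(\kappa)/\kappa\le\I(f^0)\le\Psi'(\kappa)$ to fix the constant of integration. For the squared total variation penalty and $\sigma=1$, this gives
\[
n^{2/3}\|\hat f-f^0\|_n^2\to\frac{\pi^2}{6\kappa^2},\qquad
\I(\hat f)\to\I(f^0)+\frac{\pi^2}{3\kappa^3}=\frac{\kappa}{2\lambda_0^2},
\]
where the last equality determines $\kappa$.
\end{Example}

\begin{Example}
For $d=p=q=1$ and general $m$, we obtain the locally adaptive regression splines of Mammen and van de Geer (1997). Theorem \ref{T2} gives their exact error, and the factor in Theorem \ref{T3} is $1-1/(2m)$.

The bound \eqref{eq:pos} shows that these estimators saturate. Fix a nonzero $\phi\in C_c^\infty([0,1))$ with $|\phi^{(m)}|\le1$, and for $A\ne0$ let $v(z)=|A|b^m\phi(z/b)$. Since $A\pm v^{(m)}$ does not change sign, $\pm v$ incurs no extra penalty in \eqref{eq:cell}. Choose $b$ so that $\varrho\int v^2=2/\pi$. With the sign of $W(v)$, each disjoint translate of $v$ lowers the expected energy by $2/\pi$. Hence $\kappa|A|-\psi(a)\ge2/(\pi b)$, and
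\[
V(\kappa)\ge c_m\int_0^1\big(\rho\,|A^0|^2\big)^{1/(2m+1)}dx\qquad\text{for all }\kappa>0 .
\]
However smooth $f^0$ is, no choice of $\lambda_0$ brings the constant below this level.
\end{Example}

\subsection{Conclusions}\label{S:conc}

Theorem \ref{T2} identifies the value around which the trade-off concentrates and splits it into its two terms. Theorem \ref{T3} makes the error observable. It rests on the fact that the normalized minimum of the criterion has the same limit at every noise level. For an arbitrary seminorm this minimum is only bounded, and Theorem \ref{T1} is what remains.

In general $\psi$ is defined by a convex variational problem and has no closed form that we know of. Our distributional result concerns a typical design point. We do not obtain the limit law at a prescribed point or a central limit theorem for the error. The cases $p=\infty$ and $\alpha\ge2$ are not covered.

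\section{Proofs}\label{S:proofs}

Section \ref{S:p1} gives two bounds on the noise and proves Theorem \ref{T1}. Section \ref{S:p2} studies the problem \eqref{eq:cell}, compares the criterion with it from below and from above, and proves Theorems \ref{T2} and \ref{T3}. For $g\in\mathcal F$, we write
\[
S(g):=\frac{\|g\|_n^2}{r^2},\qquad Z(g):=\frac{\sigma\langle\epsilon,g\rangle_n}{r^2}.
\]
Then $\hat g:=\hat f-f^0$ minimizes $S(g)-2Z(g)+\lambda_0^2\I^q(f^0+g)$. Suprema of Gaussian processes refer to separable versions.

\subsection{Proof of Theorem \ref{T1}}\label{S:p1}

\begin{Lemma}\label{L:noise}
Let $\|\cdot\|$ and $J$ be seminorms on a linear space, with $\log N(t,\{\|g\|\le1,J(g)\le1\},\|\cdot\|)\le C_0t^{-\alpha}$ for all $t>0$ and some $\alpha\in(0,2)$. Let $X$ be a centered linear Gaussian process with $\E X(g)^2\le C_0\|g\|^2$. For $0<r\le1$, $q\ge1$ and $\theta>0$, the variable
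\[
\Xi:=\sup_g\big\{r^{\alpha/2-1}|X(g)|-\theta\big(r^{-2}\|g\|^2+J^q(g)\big)\big\}
\]
satisfies $\E\,\Xi^2\le C(\alpha,C_0,\theta)$.
\end{Lemma}

\begin{proof}
For $j\ge0$, let $X_j$ be the supremum of $r^{\alpha/2-1}|X(g)|$ over $\{r^{-2}\|g\|^2+J^q(g)\le2^j\}$. This set has radius at most $r2^{j/2}$ and lies in $2^j\{\|g\|\le1,J(g)\le1\}$. By Lemma \ref{A:gauss}, for each integer $k\ge1$,
\[
(\E X_j^{2k})^{1/(2k)}\le C_k\,r^{\alpha/2-1}\,2^{j\alpha/2}(r2^{j/2})^{1-\alpha/2}=C_k2^{j\beta},
\qquad \beta:=\frac{2+\alpha}4<1 .
\]
Splitting the supremum into dyadic shells gives
\[
0\le\Xi\le X_0+\sum_{j\ge1}X_j1\{X_j\ge\theta2^{j-1}\}\le X_0+\sum_{j\ge1}\frac{X_j^k}{(\theta2^{j-1})^{k-1}} .
\]
The $L_2$-norms of the terms are summable once $k(1-\beta)>1$.
\end{proof}

\begin{Lemma}\label{L:apriori}
Assume Condition \ref{C1} and $r\le1$. Let $\kappa>0$ and $q\ge1$. There is a variable $\Xi'\ge0$ with $\E\,\Xi'^2\le C$ such that, for all $g\in\mathcal F$,
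\[
S(g)+|Z(g)|+\I^q(g)\le C\big\{S(g)-2Z(g)+\kappa\I^q(f^0+g)+\Xi'\big\}.
\]
The constant $C$ depends only on $\alpha,C_0,q,\kappa$ and $\I(f^0)$. In particular, $S(\hat g)$, $Z(\hat g)$ and $\I^q(\hat f)$ have bounded second moments.
\end{Lemma}

\begin{proof}
We have $Z(g)=r^{\alpha/2-1}X(g)$ with $X(g)=\sqrt n\langle\epsilon,g\rangle_n$. Lemma \ref{L:noise} gives $|Z(g)|\le\theta(S(g)+\I^q(g))+\Xi$. Also $\I^q(f^0+g)\ge2^{1-q}\I^q(g)-\I^q(f^0)$. The inequality follows with $\theta=\min(1,\kappa2^{1-q})/4$ and $\Xi'=3\Xi+\kappa\I^q(f^0)$. For the last assertion, take $\kappa=\lambda_0^2$ and compare $\hat g$ with $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\epsilon$, and let
\[
G(\sigma):=\min_g\big\{r^{-2}\|g\|_n^2-2\sigma r^{-2}\langle\epsilon,g\rangle_n+\lambda_0^2\I^q(f^0+g)\big\}.
\]
The minimizing vector is unique and depends continuously on $\sigma$, by strong convexity. So $G$ is continuously differentiable, and its derivative is found by holding the minimizer fixed. Now $r^2$ is proportional to $\sigma^\gamma$ with $\gamma=4/(2+\alpha)$, and $2(\gamma-1)/\gamma=1-\alpha/2$. Therefore
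\[
\sigma G'(\sigma)=-\gamma S(\hat g)+2(\gamma-1)Z(\hat g)=-\gamma\Big\{S(\hat g)-\Big(1-\frac\alpha2\Big)Z(\hat g)\Big\}.
\]
Integrate against $d\sigma/\sigma$ and take expectations. Lemma \ref{L:apriori} justifies Fubini's theorem and shows that $\E|G(\sigma)|\le C$ for all $\sigma\le\sqrt n$. Finally, $\E Z(\hat g)=\sigma^2\E\,\df/(nr^2)$ by Lemma \ref{A:stein}.
\end{proof}

\subsection{Proof of Theorems \ref{T2} and \ref{T3}}\label{S:p2}

From now on Conditions \ref{C2} and \ref{C3} hold. Cubes are half-open, $|Q|$ is the volume of $Q$, and $\ell$ is a power of two. A \emph{cell} is a unit cube with integer corners.

Let $B$ be a cell and $\nu$ a measure on $B$ of bounded mass. By Lemma \ref{A:sob}(a), any $u$ with $\|u\|_{L_2(\nu)}\le1$ and $\|D^mu\|_{p,B}\le1$ is the sum of a uniformly bounded function and a polynomial of degree less than $m$ with bounded $L_2(\nu)$-norm. The first part is covered by Lemma \ref{A:sob}(b), and the second lies in a finite-dimensional ball. So the entropy assumption of Lemma \ref{L:noise} holds for these two seminorms, with $\alpha=d/m$. In particular, Condition \ref{C1} holds.

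\begin{Lemma}\label{L:cell}
Let $(\kappa,\varrho)$ range over a compact subset of $(0,\infty)^2$, and let $Q$ be a cube of side $\ell$ made of cells.
\begin{enumerate}
\item[(i)] There are i.i.d.\ square integrable variables $\Xi_B\ge0$, indexed by the cells, such that, with $\Xi_Q:=\sum_{B\subset Q}\Xi_B$ and for all $v\in C_c^\infty(Q)$,
\[
\int_Q(v^2+|D^mv|^p)+|W(v)|\le C\big(\mathcal E^a_Q(v)+C|A|^p|Q|+\Xi_Q\big).
\]
\item[(ii)] Minimizing sequences have a common limit $u^a_Q$ in $L_2(Q)$, and $\varrho\int_Q(v-u^a_Q)^2\le\mathcal E^a_Q(v)-F^a_Q$ for all $v\in C_c^\infty(Q)$.
\item[(iii)] Both $|\psi_\ell(a)|$ and the second moment of $\mu_{\ell,a}$ are at most $C(1+|A|^p)$. For fixed $\ell$, $\psi_\ell(a)$ is continuous in $a$, and so is $\mu_{\ell,a}$ for $d_W$.
\item[(iv)] The limits $\psi(a)$ and $\mu_a$ exist, $\psi(a)\le\psi_\ell(a)<\kappa|A|^p$, and $\varrho\,d_W^2(\mu_{\ell,a},\mu_a)\le\psi_\ell(a)-\psi(a)$.
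\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Apply Lemma \ref{L:noise}, with $r=1$ and $q=p$, to $v\mapsto W(v1_B)$ on each cell. Sum over the cells, and argue as in Lemma \ref{L:apriori} using $|A+D^mv|^p\ge2^{1-p}|D^mv|^p-|A|^p$. It suffices to do this on a countable dense subset of $C_c^\infty(Q)$. Such a subset also shows that $F^a_Q$ is measurable.

(ii) For $0<t<1$, convexity gives
\[
F^a_Q\le t\,\mathcal E^a_Q(v)+(1-t)\,\mathcal E^a_Q(w)-\varrho\,t(1-t)\int_Q(v-w)^2 .
\]
With $t=1/2$ we see that minimizing sequences are Cauchy. Now let $w$ run through a minimizing sequence, divide by $t$, and let $t\to0$.

(iii) The bounds follow from (i), from $F^a_Q\le\mathcal E^a_Q(0)=\kappa|A|^p|Q|$, and from (ii) with $v=0$. Let $a,a'$ lie in a compact set, and let $\mathcal E^a_Q(v)\le F^a_Q+1$. Then (i) gives $|\mathcal E^a_Q(v)-\mathcal E^{a'}_Q(v)|\le C|a-a'|(|Q|+\Xi_Q)$. By symmetry and (ii), a bound of the same form holds for $|F^a_Q-F^{a'}_Q|$ and for $\int_Q(u^a_Q-u^{a'}_Q)^2$. Taking expectations proves continuity.

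(iv) Divide a cube $Q'$ of side $\ell'>\ell$ into cubes $Q$ of side $\ell$. A sum of admissible functions on the small cubes is admissible on $Q'$. Hence (ii) yields
\[
\varrho\sum_Q\int_Q(u^a_Q-u^a_{Q'})^2\le\sum_QF^a_Q-F^a_{Q'} .
\]
Taking expectations, we get $\varrho\,d_W^2(\mu_{\ell,a},\mu_{\ell',a})\le\psi_\ell(a)-\psi_{\ell'}(a)$. So $\psi_\ell(a)$ decreases to a finite limit, and the laws form a Cauchy sequence. For fixed $v\neq0$, the variable $\mathcal E^a_Q(v)-\mathcal E^a_Q(0)$ is a nondegenerate Gaussian. It is negative with positive probability, which gives the strict inequality.
\end{proof}

\paragraph{Rescaling.} Fix $\kappa>0$, and define
\[
\K_\kappa(g):=S(g)-2Z(g)+\kappa\I^p(f^0+g).
\]
Choose integers $L=L_n$ such that $rL^m\to1$ and every fixed power of two eventually divides $L$. To $g\in\mathcal F$ we associate the function $u(z):=L^mg(z/L)$ on $[0,L)^d$. Put
\[
\nu:=\frac{L^{d-2m}}{nr^2}\sum_i\delta_{Lx_i},\qquad
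\xi(u):=\frac{\sigma L^{d-m}}{nr^2}\sum_i\epsilon_iu(Lx_i).
\]
Then
\begin{equation}\label{eq:resc}
S(g)=L^{-d}\int u^2d\nu,\qquad Z(g)=L^{-d}\xi(u),\qquad \I^p(g)=L^{-d}\|D^mu\|^p_{p,[0,L)^d},
\end{equation}
and $\operatorname{Var}\xi(u)=(rL^m)^\alpha\int u^2d\nu$. For a cube $B$, write
\[
e_B(u):=\int_Bu^2d\nu+\|D^mu\|_{p,B}^p .
\]

Divide $[0,L)^d$ into cubes $\Delta$ of side $1/k_n$. By Condition \ref{C3}, if the integers $k_n$ tend to infinity slowly enough, then
\begin{equation}\label{eq:mesh}
\max_\Delta\ \sup_{z\in\Delta}\big|\nu(\Delta)/|\Delta|-\rho(z/L)\big|\to0 .
\end{equation}
Let $\gamma_\Delta$ be $\xi(1_\Delta)$ divided by its standard deviation. Let $\bar v$ be the step function whose value $\bar v_\Delta$ on $\Delta$ is the mean of $v$ there. With an independent white noise $W'$, define
\[
W(v):=\sum_\Delta\bar v_\Delta|\Delta|^{1/2}\gamma_\Delta+W'(v-\bar v).
\]
This is a white noise, jointly Gaussian with $\epsilon$, and from now on it is the one used in \eqref{eq:cell}. For a cube $Q\subset[0,L)^d$, let $x_Q$ be the lower corner of $Q/L$ and let $\rho_Q:=\rho(x_Q)$.

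\begin{Lemma}\label{L:disc}
\begin{enumerate}
\item[(i)] For large $n$, $\int_B|u|\,dz\le C(1+e_B(u))$ for all cells $B$ and all $u$. For every $T<\infty$ and every open $O\subset(0,1)^d$,
\[
\inf\big\{\|D^m(f^0+g)\|_{p,O}:S(g)+\I^p(g)\le T\big\}\ge\|D^mf^0\|_{p,O}-o(1).
\]
\item[(ii)] Fix $\ell$, and let $\phi$ be a bounded Lipschitz function or $\phi(t)=t^2$. Uniformly over cubes $Q$ of side $\ell$ made of cells, and over $v\in C_c^\infty(Q)$,
\begin{gather*}
\Big|\int_Q\phi(v)\,d\nu-\rho_Q\int_Q\phi(v)\,dz\Big|\le o(1)\big(1+\|D^mv\|_{p,Q}^2\big),\\
|\xi(v)-\sqrt{\rho_Q}\,W(v)|\le\zeta_Q\|D^mv\|_{p,Q},
\end{gather*}
where the variables $\zeta_Q$ satisfy $\max_Q\E\zeta_Q^2\to0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By Lemma \ref{A:sob}(a), there is a polynomial $P$ of degree less than $m$ with $\sup_B|u-P|\le C\|D^mu\|_{p,B}$. By \eqref{eq:mesh}, such polynomials satisfy $\sup_B|P|\le C(\int_BP^2d\nu)^{1/2}$ for large $n$. Thus $\sup_B|u|\le C(e_B(u)^{1/2}+e_B(u)^{1/p})$, which gives the first claim. Summing over the cells yields $\int_{\mathcal X}|g|\le CL^{-m}(1+T)$. The second claim follows by lower semicontinuity (Lemma \ref{A:sob}(c)).

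(ii) The functions $v\in C_c^\infty(Q)$ with $\|D^mv\|_{p,Q}\le1$ are uniformly bounded. They satisfy $\sum_\Delta|\Delta|(\operatorname{osc}_\Delta v)^2\to0$ uniformly. This follows from equicontinuity when $mp>d$, and from $\sum_\Delta\operatorname{osc}_\Delta v\le C$ when $m=p=d=1$. Hence $v-\bar v$ is uniformly $o(1)$ in both $L_2(\nu)$ and $L_2(dz)$. Applying \eqref{eq:mesh} to the step function $\phi(\bar v)$, and rescaling $v$, gives the first inequality.

On the same class, the process $\xi(v)-\sqrt{\rho_Q}W(v)$ has variance $o(1)$ uniformly. Indeed, the contribution of $v-\bar v$ is negligible, and that of $\bar v$ equals
\[
\sum_\Delta\bar v_\Delta\gamma_\Delta\Big(\sqrt{(rL^m)^\alpha\nu(\Delta)}-\sqrt{\rho_Q|\Delta|}\Big).
\]
The increments of the process are dominated by a multiple of the $L_2(\nu+dz)$-distance. For this distance the class has entropy at most $Ct^{-\alpha}$. Since $\alpha<2$, Lemma \ref{A:gauss} shows that the supremum $\zeta_Q$ tends to zero in mean square.
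\end{proof}

\paragraph{Freezing the coefficients.} Let $\omega(t):=\sup_{|E|\le t}(\int_E|A^0|^p)^{1/p}$, which tends to zero with $t$. For $0<\delta<1$, choose a continuous tensor field $\bar A$ on $[0,1]^d$ with $\|\bar A-A^0\|_{p,\mathcal X}\le\delta$. Choose an open set $O\subset(0,1)^d$ with $|\bar O|<\delta$, outside which the singular part of $D^mf^0$ has mass at most $\delta$. A small neighborhood of a suitable compact null set will do, and we take $O=\emptyset$ if $p>1$.

Tile $[0,L)^d$ by cubes of side $\ell$. Let $\mathcal Q$ consist of the tiles $Q$ for which the closure of $Q/L$ does not meet $\bar O$. On $Q\in\mathcal Q$ we use the parameter $(A_Q,\kappa,\rho_Q)$, with $A_Q:=\bar A(x_Q)$, and write $\mathcal E_Q$, $F_Q$, $u_Q$ for the corresponding objects. Let $U$ be the union of the interiors of the cubes $Q/L$, $Q\in\mathcal Q$, and let $A_n$ equal $A_Q$ on $Q/L$. For large $n$,
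\begin{equation}\label{eq:freeze}
|\mathcal X\setminus U|\le\delta,\qquad \|A^0-A_n\|_{p,U}\le2\delta,\qquad \|D^mf^0-A_n\|_{p,U}\le3\delta .
\end{equation}
For fixed $\ell$ and $\delta$, the $F_Q$ are independent with bounded variances. Chebyshev's inequality and the continuity of $\psi_\ell$ give
\begin{equation}\label{eq:lln}
L^{-d}\sum_{Q\in\mathcal Q}F_Q+\kappa s^0\ \xrightarrow{P}\ \Psi_{\ell,\delta}:=\int_{\mathcal X\setminus\bar O}\psi_\ell(\bar A(x),\kappa,\rho(x))\,dx+\kappa s^0 .
\end{equation}
By Lemma \ref{L:cell}(iii), (iv) and the convergence of $\bar A$ to $A^0$ in $L_p$,
\begin{equation}\label{eq:iter}
\lim_{\ell\to\infty}\lim_{\delta\to0}\Psi_{\ell,\delta}=\Psi(\kappa).
\end{equation}

\begin{Lemma}\label{L:lower}
If $g_n\in\mathcal F$ are random and $S(g_n)+\I(g_n)=O_P(1)$, then $\K_\kappa(g_n)\ge\Psi(\kappa)-o_P(1)$.
\end{Lemma}

\begin{proof}
Write $g=g_n$ and $f=f^0+g$, and let $u$ be the rescaled version of $g$. It suffices to work on the event $S(g)+\I^p(g)\le T$, for an arbitrary fixed $T$. Take $\theta,\eta\in(0,1/2)$, $\ell\ge1/\eta$ and $\delta\le\eta$. Constants $C$ may depend on $T$, but not on these four parameters.

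Call $Q\in\mathcal Q$ \emph{good} if $e_Q(u)\le|Q|/\eta$. By \eqref{eq:resc}, the other cubes of $\mathcal Q$ have total volume at most $\eta TL^d$. Fix $\chi\in C_c^\infty([0,1)^d)$ with values in $[0,1]$ and equal to one on $[\eta,1-\eta]^d$. Let $\chi_Q$ be its rescaled copy on $Q$. Put $v_Q:=\chi_Qu$ for good $Q$ and $v_Q:=0$ otherwise, and let $v:=\sum_{Q\in\mathcal Q}v_Q$. Let $\mathcal T$ consist of the cells outside the good cubes and the cells on which $\chi_Q$ is not identically one. Then $\#\mathcal T\le C\eta L^d$, and $v=u$ on all other cells. Clearly $\int v^2d\nu\le\int u^2d\nu$.

\emph{Step 1: the noise term.} On each cell $B$, contained in the tile $Q$, apply Lemma \ref{L:noise} with $r=1$ to the processes $w\mapsto\xi(w1_B)$ and $w\mapsto\xi((1-\chi_Q)w1_B)$. Both are bounded in absolute value by $\theta e_B(w)+\Xi^*_B$, where $\E(\Xi^*_B)^2\le C_\theta$. Summing over $\mathcal T$ and using the Cauchy--Schwarz inequality,
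\begin{equation}\label{eq:s1}
L^{-d}|\xi(u-v)|\le\theta T+C\sqrt\eta\,\Lambda,\qquad \Lambda^2:=L^{-d}\sum_B(\Xi^*_B)^2,\quad \E\Lambda^2\le C_\theta .
\end{equation}

\emph{Step 2: the penalty.} For a good cube with lower corner $z_Q$, let $\tilde u(y):=\ell^{-m}u(z_Q+\ell y)$ on the unit cube. Then $\|D^m\tilde u\|_p^p\le1/\eta$, and $\int|\tilde u|\le C\ell^{-m}/\eta$ by Lemma \ref{L:disc}(i). By compactness (Lemma \ref{A:sob}(c)), for fixed $\eta$ the $W^{m-1,p}$-norms of all such functions tend to zero uniformly as $\ell\to\infty$. Leibniz's rule therefore gives
\[
A_Q+D^mv_Q=\chi_Q(A_Q+D^mu)+(1-\chi_Q)A_Q+\Gamma_Q,\qquad \|\Gamma_Q\|_{p,Q}\le\varepsilon_\ell|Q|^{1/p}.
\]
Here $\varepsilon_\ell$ depends only on $\ell$ and $\eta$, and tends to zero as $\ell\to\infty$. We take $\ell$ so large that $\varepsilon_\ell\le1$. By the triangle inequality and \eqref{eq:freeze},
\[
\Big(L^{-d}\sum_{Q\in\mathcal Q}\|A_Q+D^mv_Q\|_{p,Q}^p\Big)^{1/p}\le\|D^mf\|_{p,U}+5\delta+\omega(C\eta)+\varepsilon_\ell .
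\]
The sets $U$ and $O$ are disjoint, and $\|D^mf\|_{p,O}^p\ge s^0-2\delta$ for large $n$, by Lemma \ref{L:disc}(i). Since $\I(f)\le C$, it follows that
\begin{equation}\label{eq:s2}
\I^p(f)\ge L^{-d}\sum_{Q\in\mathcal Q}\|A_Q+D^mv_Q\|_{p,Q}^p+s^0-C\big(\delta+\omega(C\eta)+\varepsilon_\ell\big).
\end{equation}

\emph{Step 3: passage to white noise.} Each $v_Q$ has compact support in the interior of $Q$, and $\|D^mv_Q\|_{p,Q}\le C_{\ell,\eta}$. By Jensen's inequality, mollifying $v_Q$ increases neither this norm nor $\|A_Q+D^mv_Q\|_{p,Q}$. The mollified functions converge to $v_Q$ at every point, provided that we use a one-sided kernel when $m=p=d=1$. Applying Lemma \ref{L:disc}(ii) to them and passing to the limit gives
\[
F_Q\le\int v_Q^2\,d\nu-2\xi(v_Q)+\kappa\|A_Q+D^mv_Q\|_{p,Q}^p+C_{\ell,\eta}\big(o(1)+\zeta_Q\big).
\]
Sum over $\mathcal Q$, and combine with \eqref{eq:resc}, \eqref{eq:lln}, \eqref{eq:s1} and \eqref{eq:s2}. We obtain
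\[
\K_\kappa(g)\ge\Psi_{\ell,\delta}-C\big(\theta+\sqrt\eta\,\Lambda+\omega(C\eta)+\varepsilon_\ell+\delta\big)-o_P(1).
\]
Choose $\theta$ small, then $\eta$ small, then $\ell$ large, and finally $\delta$ small. The result follows from \eqref{eq:iter}.
\end{proof}

\begin{Lemma}\label{L:upper}
For every $\eta>0$ there are random $\tilde g_n\in\mathcal F$ such that, with probability tending to one,
\[
\K_\kappa(\tilde g_n)\le\Psi(\kappa)+\eta,\qquad d_W(\Pi_n(\tilde g_n),\Pi^\kappa)\le\eta .
\]
\end{Lemma}

\begin{proof}
Fix $\ell$ and $\delta$. For $Q\in\mathcal Q$, let $v_Q$ be the first function in a dense sequence of $C_c^\infty(Q)$ that satisfies $\mathcal E_Q(v_Q)\le F_Q+1/n$. Put $\tilde g_n(x):=L^{-m}\sum_Qv_Q(Lx)$. By Lemma \ref{L:cell}(i),
\begin{equation}\label{eq:vq}
\int_Qv_Q^2+\|D^mv_Q\|_{p,Q}^p\le C\big((1+|A_Q|^p)|Q|+\Xi_Q\big).
\end{equation}
So $\|D^mv_Q\|_{p,Q}$ has bounded second moment, and the errors in Lemma \ref{L:disc}(ii) tend to zero in mean, uniformly in $Q$. With \eqref{eq:lln}, this gives
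\[
S(\tilde g_n)-2Z(\tilde g_n)+\kappa\|A_n+D^m\tilde g_n\|_{p,U}^p+\kappa s^0=\Psi_{\ell,\delta}+o_P(1).
\]
By \eqref{eq:vq} and the law of large numbers, $\|A_n+D^m\tilde g_n\|_{p,U}\le C+o_P(1)$, with $C$ independent of $\ell$ and $\delta$. Since $\tilde g_n$ has compact support in $U$, \eqref{eq:freeze} yields
\[
\I^p(f^0+\tilde g_n)\le\big(\|A_n+D^m\tilde g_n\|_{p,U}+3\delta\big)^p+\omega(\delta)^p+s^0 .
\]
Hence $\K_\kappa(\tilde g_n)\le\Psi_{\ell,\delta}+C\delta+\kappa\omega(\delta)^p+o_P(1)$.

Next, let $\phi_1$ be continuous on $[0,1]^d$ and let $\phi$ be as in Lemma \ref{L:disc}(ii). Set $u_Q:=0$ for tiles outside $\mathcal Q$. By Lemma \ref{L:cell}(ii), $\rho_Q\int_Q(v_Q-u_Q)^2\le1/n$. Together with Lemma \ref{L:disc}(ii) and $rL^m\to1$, this gives
\[
\frac1n\sum_i\phi_1(x_i)\,\phi\big(\tilde g_n(x_i)/r\big)=L^{-d}\sum_Q\phi_1(x_Q)\,\rho_Q\int_Q\phi(u_Q)\,dz+o_P(1).
\]
The summands are independent with bounded variances. So the right-hand side converges in probability to the integral of $\phi_1(x)\phi(t)$ under the following law $\Pi_{\ell,\delta}$. The point $x$ has density $\rho$. Given $x$, the variable $t$ has law $\mu_{\ell,(\bar A(x),\kappa,\rho(x))}$ if $x\notin\bar O$, and is zero otherwise. These test functions determine weak convergence and include the second moment, so $d_W(\Pi_n(\tilde g_n),\Pi_{\ell,\delta})\to0$ in probability.

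Finally, couple the conditional laws at each $x$. Lemma \ref{L:cell}(iii) and (iv) give
\[
\limsup_{\delta\to0}d_W^2(\Pi_{\ell,\delta},\Pi^\kappa)\le\int_{\mathcal X}\big(\psi_\ell(a(x))-\psi(a(x))\big)\,dx,
\]
which tends to zero as $\ell\to\infty$. In view of \eqref{eq:iter}, it remains to take $\ell$ large and then $\delta$ small.
\end{proof}

The next lemma combines the two bounds and contains the scaling argument. Let $V_0(\kappa):=\int t^2\,\Pi^\kappa(dx,dt)$.

\begin{Lemma}\label{L:near}
We have $\min\K_\kappa\to\Psi(\kappa)$ in probability. If $\K_\kappa(g_n)\le\min\K_\kappa+o_P(1)$, then in probability
\begin{gather*}
d_W(\Pi_n(g_n),\Pi^\kappa)\to0,\qquad S(g_n)\to V_0(\kappa),\qquad \Big(1-\frac\alpha2\Big)Z(g_n)\to V_0(\kappa),\\
\I^p(f^0+g_n)\to P(\kappa):=\frac1\kappa\Big(\Psi(\kappa)+\frac{2+\alpha}{2-\alpha}V_0(\kappa)\Big).
\end{gather*}
\end{Lemma}

\begin{proof}
By Lemma \ref{L:apriori}, the variables $S_n:=S(g_n)$, $Z_n:=Z(g_n)$ and $\I(g_n)$ are $O_P(1)$. Lemmas \ref{L:lower} and \ref{L:upper} then show that $\K_\kappa(g_n)$ and $\min\K_\kappa$ both tend to $\Psi(\kappa)$. For $\tilde g_n$ as in Lemma \ref{L:upper}, evaluating $\K_\kappa$ at the midpoint of $g_n$ and $\tilde g_n$ gives
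\[
d_W^2(\Pi_n(g_n),\Pi_n(\tilde g_n))\le S(g_n-\tilde g_n)\le2\K_\kappa(g_n)+2\K_\kappa(\tilde g_n)-4\min\K_\kappa\le2\eta+o_P(1).
\]
Since $\eta$ is arbitrary, the first two limits follow.

Now fix $b>0$, and apply Lemma \ref{L:lower} to the same $\epsilon$ and the same $g_n$, but at noise level $b^{1+\alpha/2}\sigma$. This replaces $r$ by $br$, $S_n$ by $b^{-2}S_n$, and $Z_n$ by $b^{\alpha/2-1}Z_n$. The limit $\Psi(\kappa)$ does not depend on the noise level. Hence
\[
b^{-2}S_n-2b^{\alpha/2-1}Z_n+\kappa\I^p(f^0+g_n)\ge\Psi(\kappa)-o_P(1)=\K_\kappa(g_n)-o_P(1).
\]
The penalty cancels from the two sides. Taking $b=1\pm s$ with $0<s<1/2$ and expanding, we find
\[
s\,\big|2S_n-(2-\alpha)Z_n\big|\le Cs^2(S_n+|Z_n|)+o_P(1).
\]
As $s$ is arbitrary, $S_n-(1-\alpha/2)Z_n\to0$ in probability. The last limit follows from $\kappa\I^p(f^0+g_n)=\K_\kappa(g_n)-S_n+2Z_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
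\emph{Properties of the limits.} Let $g_\kappa$ minimize $\K_\kappa$, and put $t_n(\kappa):=\I(f^0+g_\kappa)$. Using $g_\kappa$ as a competitor for $\K_{\kappa'}$ and letting $n\to\infty$, we get
\[
\Psi(\kappa')\le\Psi(\kappa)+(\kappa'-\kappa)P(\kappa).
\]
So $\Psi$ is concave, hence continuous, and $P$ is a nonincreasing supergradient. Strong convexity gives
\[
2S(g_\kappa-g_{\kappa'})\le(\kappa'-\kappa)\big(t_n^p(\kappa)-t_n^p(\kappa')\big).
\]
Thus $t_n$ is nonincreasing, and
\[
2\big(\sqrt{V_0(\kappa)}-\sqrt{V_0(\kappa')}\big)^2\le(\kappa'-\kappa)\big(P(\kappa)-P(\kappa')\big).
\]
It follows that $V_0$ is continuous, and by its definition so is $P$. Therefore $\Psi$ is continuously differentiable with $\Psi'=P$, and $V_0=V$. Concavity of $\Psi$ makes $\kappa\Psi'-\Psi$ nonincreasing. Lemma \ref{L:disc}(i) with $O=(0,1)^d$ gives $P\ge\I^p(f^0)=\int|A^0|^p+s^0$. This yields the first inequality in \eqref{eq:pos}, and Lemma \ref{L:cell}(iv) yields the second.

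\emph{The estimator.} If $q=p$, then $\hat g$ minimizes $\K_\kappa$ with $\kappa=\lambda_0^2$, and Lemma \ref{L:near} applies. Otherwise $q>1$ and $\I(f^0)>0$. By Lemmas \ref{L:apriori} and \ref{L:disc}(i), $\I(f^0)-o_P(1)\le\I(\hat f)=O_P(1)$. Hence
\[
\hat\kappa:=(q/p)\lambda_0^2\,\I^{q-p}(\hat f)
\]
is bounded away from zero and infinity in probability. The convex functions $\lambda_0^2\I^q$ and $\hat\kappa\I^p$ have the same directional derivatives at $\hat f$. So $\hat g$ minimizes $\K_{\hat\kappa}$, and $\I(\hat f)=t_n(\hat\kappa)$.

The monotone functions $t_n$ converge in probability to the continuous function $t:=P^{1/p}$, and therefore do so uniformly on compact sets. Thus
\[
\hat\kappa=(q/p)\lambda_0^2\,t(\hat\kappa)^{q-p}+o_P(1).
\]
By tightness and continuity, \eqref{eq:fix} has a solution, and the distance from $\hat\kappa$ to the set of solutions tends to zero in probability.

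To see that the solution is unique, note that $g_\kappa$ also minimizes $S(g)-2Z(g)+p\kappa\,t_n^{p-1}(\kappa)\,\I(f^0+g)$, again by comparing directional derivatives. Using this at $\kappa_1$ and $\kappa_2$ and letting $n\to\infty$ gives
\[
\big(\kappa_1t(\kappa_1)^{p-1}-\kappa_2t(\kappa_2)^{p-1}\big)\big(t(\kappa_1)-t(\kappa_2)\big)\le0 .
\]
At a solution of \eqref{eq:fix} we have $\kappa t^{p-1}=(q/p)\lambda_0^2t^{q-1}$, which is strictly increasing in $t$. Two solutions must therefore share the same value of $t$, and then they coincide by \eqref{eq:fix}.

So $\hat\kappa\to\kappa$ in probability, and $\K_\kappa(\hat g)\le\min\K_\kappa+o_P(1)$. Lemma \ref{L:near} gives the three limits. Convergence of $\E S(\hat g)$ follows from the second moment bound in Lemma \ref{L:apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We have just seen that Lemma \ref{L:near} applies to $\hat g$. So $S(\hat g)$ and $(1-\alpha/2)Z(\hat g)$ both tend to $V(\kappa)>0$. Put $M:=nr^2/\sigma^2$, which tends to infinity. Apply Lemma \ref{A:stein} to the map $\epsilon\mapsto\hat g/\sigma\in\mathbb R^n$. Its Jacobian $H$ satisfies $\operatorname{tr}H^2\le\operatorname{tr}H=\df$. By Lemma \ref{L:apriori},
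\[
\E\big(MZ(\hat g)-\df\big)^2\le M\,\E S(\hat g)+\E\,\df=M\,\E S(\hat g)+M\,\E Z(\hat g)\le CM .
\]
Hence $\df/M-Z(\hat g)\to0$ in probability. The ratio in the theorem equals $MS(\hat g)/\df$, and it tends to $1-\alpha/2$.
\end{proof}

To verify Remark \ref{R:unif}, observe that replacing $f^0$ by $f^0_n$ changes $\I(f^0+g)$ by $o(1)$, uniformly in $g$. By Lemma \ref{L:apriori}, the minimizers of the modified criterion satisfy the hypothesis of Lemma \ref{L:near} for $\K_\kappa$. The last two proofs then apply unchanged.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Armstrong, S. and Smart, C. (2016). Quantitative stochastic homogenization of convex integral functionals. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49.
\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
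\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49. arXiv:1811.04121.
\item Birman, M. \v S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik} 2.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.
\item Dal Maso, G. and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368.
\item Derrick, G. H. (1964). Comments on nonlinear wave equations as models for elementary particles. \emph{J. Math. Phys.} 5.
\item Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. \emph{Ann. Statist.} 35.
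\item Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electron. J. Probab.} 16.
\item Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.} 48.
\item Johnson, N. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.} 22.
\item Lecu\'e, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.
\item Lifshits, M. and Podchishchailov, A. (2025). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. Preprint.
\item Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} 125.
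\item Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. \emph{Ann. Statist.} 25.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28.
\item Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49.
\item Muro, A. and van de Geer, S. (2015). Concentration behavior of the penalized least squares estimator. arXiv preprint.
\item Shang, Z. (2026). On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.
\item van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
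\item Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. Roy. Statist. Soc. B} 45.
\item Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
\item Ziemer, W. P. (1989). \emph{Weakly Differentiable Functions}. Springer.
\end{list}}

\appendix
\section{Appendix}

\begin{Lemma}[Dudley's bound with Gaussian concentration; see Boucheron et al., 2013]\label{A:gauss}
Let $X$ be a separable centered Gaussian process on $\mathcal G$ that vanishes at some point. Let $d_X$ be its canonical metric and $D$ the diameter of $\mathcal G$. For every $k\ge1$,
\[
\Big(\E\sup_{\mathcal G}|X|^k\Big)^{1/k}\le C_k\Big(D+\int_0^D\sqrt{\log N(t,\mathcal G,d_X)}\,dt\Big).
\]
\end{Lemma}

\begin{Lemma}[Sobolev classes]\label{A:sob}
Let $m,p,d$ be as in Condition \ref{C2}, and let $B$ be a cube. The constants below may depend on its side.
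\begin{enumerate}
\item[(a)] For every $u$ there is a polynomial $P$ of degree less than $m$ with $\sup_B|u-P|\le C\|D^mu\|_{p,B}$. If $u\in C_c^\infty(B)$, one may take $P=0$.
\item[(b)] The class $\{u:\sup_B|u|\le1,\ \|D^mu\|_{p,B}\le1\}$ has $t$-entropy at most $Ct^{-d/m}$ in $L_2(\nu)$, uniformly over probability measures $\nu$ on $B$. It is equicontinuous if $mp>d$.
\item[(c)] A set on which $\int_B|u|+\|D^mu\|_{p,B}$ is bounded is relatively compact in $W^{m-1,p}(B)$. For open $O$, the map $u\mapsto\|D^mu\|_{p,O}$ is lower semicontinuous in $L_1$.
\end{enumerate}
\end{Lemma}

For (a), (c) and the equicontinuity, see Ziemer (1989). The entropy bound is due to Birman and Solomjak (1967) when $mp>d$, where it holds in the uniform norm. For $m=p=d=1$ it follows from Theorem 2.7.5 of van der Vaart and Wellner (1996).

\begin{Lemma}[Stein's identities; Bellec and Zhang, 2021, Theorem 2.1 of the arXiv version]\label{A:stein}
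Let $\epsilon$ be a standard Gaussian vector, and let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz with Jacobian $H$. Then
\[
\E\,\epsilon^TG(\epsilon)=\E\operatorname{tr}H,\qquad
\E\big(\epsilon^TG(\epsilon)-\operatorname{tr}H\big)^2=\E\,G(\epsilon)^TG(\epsilon)+\E\operatorname{tr}H^2 .
\]
\end{Lemma}

This lemma applies to \eqref{eq:est} because the vector of fitted values is a proximal map of $Y$. Such a map is $1$-Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$.

\end{document}
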